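# From local to global convergence for gradient descent built on approximate discrete gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Moreschini, Mattioni, Monaco and Normand-Cyrot derived from approximate discrete gradients a one-step method that converges locally for every step size. We show that clipping its step at a random level makes the convergence global and almost sure, for every step size, on $\ell$-smooth $C^2$ objectives that have a nondegenerate minimum and are convex or Polyak-Łojasiewicz. No problem constant, line search, acceptance test or memory is used. In contrast, no continuous deterministic one-step procedure with a fixed number of evaluations converges globally on all smooth strongly convex functions of one variable. For the original method and a Lipschitz Hessian, we find the worst-case radius of convergence around a nondegenerate minimum up to an absolute constant. It depends neither on the dimension nor on the largest curvature.**

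***Index Terms*—Optimization; Nonlinear Systems; Discrete Gradients; Randomized Algorithms.**

## I. Introduction

Learning, estimation and real-time control often rely on a digital device that repeats one fixed update in order to minimize an objective function. The work per update is limited, and the curvature of the objective is rarely known when the step size is chosen.

Gradient descent is the simplest such update, but it is unstable when the step size $\delta$ is large. Discrete gradient methods decrease the objective for every $\delta$, at the price of a nonlinear equation per iteration [2]. Moreschini, Mattioni, Monaco and Normand-Cyrot [1] linearized that equation. They obtained a method of Rosenbrock type [3] that needs one linear solve and converges near a nondegenerate minimum for every $\delta$.

For Newton-type methods, global convergence is well understood when more resources are allowed. Gradient regularization [4] and its recent acceleration [5] need one linear solve per iteration, with parameters tuned to the problem class. Problem constants can be avoided by an inner search [6], [7], or by a parameter that evolves along the run [8], [9]. Adaptive first-order methods likewise carry extra state [10], [11]. The method of [1] uses none of these devices. To our knowledge, it has not been determined whether a method of this kind can converge globally.

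We answer this question, and we also sharpen the local theorem of [1].

- A randomly clipped version of the method converges almost surely, from every initial point and for every $\delta$, on $\ell$-smooth convex or Polyak-Łojasiewicz (PL) objectives with a nondegenerate minimum. Only finitely many of its iterations differ from those of [1] (Theorem 3.1 and Corollary 3.1).
- No continuous deterministic one-step procedure has this property, even in one variable and with any fixed number of evaluations of derivatives of any fixed order (Theorem 3.2).
- Comparing two objective values per iteration gives an explicit global rate in expectation under the PL condition. An integral test characterizes the one-iteration decrease guarantees that randomized one-step procedures can have (Theorem 3.3).
- If the Hessian is $M$-Lipschitz and at least $\mu I$ at the minimum, the unmodified method converges in a ball of radius $\min\{\mu,2/\delta\}/(90M)$. This is optimal up to the constant (Theorem 3.4).

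These results concern one-step procedures. We do not claim better complexity than methods with memory.

Several ingredients have precedents. Steps inversely proportional to the residual are used in pseudo-transient continuation [12]. Random trials that are kept when they improve the objective are classical [13], and sampling them over dyadic scales is studied in [14]. Theorem 3.2 is a counterpart for convex minimization of the impossibility theorems of Wasilkowski [15] and McMullen [16] for complex root finding, and its last step follows Coppel [17]. The proof of Theorem 3.4 is a discrete form of the estimate of $t\,\partial_t u$ by maximal regularity in parabolic problems [18].

Section II fixes the setting, Section III contains the statements and proofs, Section IV treats two examples, and Section V concludes.

*Notation:* Norms are Euclidean or spectral. For a symmetric matrix $H$, the matrix $[H]_+$ is obtained by replacing the negative eigenvalues of $H$ by zero. Objectives are at least $C^2$. A function is coercive if it tends to $+\infty$ as $\|x\|\to\infty$.

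## II. Recalls and Problem statement

We consider the problem

$$\min_{x\in\mathbb R^n}S(x),\tag{1}$$

and denote by $\mathcal X_\star$ the set of nondegenerate minima, where $\nabla S=0$ and $\nabla^2S\succ0$. The objective is *$\ell$-smooth* if

$$\nabla^2S(x)\preceq\ell I\quad\text{for all }x.\tag{2}$$

It satisfies the *PL condition* [19] with constant $\mu>0$ if $S_\star=\inf S$ is finite and

$$\|\nabla S(x)\|^2\ge2\mu\,(S(x)-S_\star)\quad\text{for all }x.\tag{3}$$

Approximating the discrete gradient between $x$ and $y$ by $\nabla S(x)+\frac12\nabla^2S(x)(y-x)$ leads to the iteration

$$x_{k+1}=x_k-\delta\Big(I+\frac\delta2\nabla^2S(x_k)\Big)^{-1}\nabla S(x_k).\tag{4}$$

*Theorem 2.1 ([1, Theorem 3.1]):* Let $S$ be $\ell$-smooth, $x_\star\in\mathcal X_\star$ and $\delta>0$. Then (4) converges to $x_\star$ from every $x_0$ close enough to $x_\star$.

The neighborhood is not quantified in [1], and Section IV shows that it must be allowed to depend on $\delta$. With this reading, the statement follows from Ostrowski's theorem [20], because the linearization of (4) at $x_\star$ has norm

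$$q=\max_{\lambda\in\operatorname{spec}\nabla^2S(x_\star)}\frac{|2-\delta\lambda|}{2+\delta\lambda}<1.\tag{5}$$

The paper [1] also states the estimate

$$S(x_{k+1})\le S(x_k)-\frac{4\delta}{(2+\delta\ell)^2}\|\nabla S(x_k)\|^2,\tag{6}$$

and deduces the decay factor $\Omega=1-8\delta\mu/(2+\delta\ell)^2$ under (3). Estimate (6) is derived there in the boundary case $\nabla^2S=\ell I$. It fails on the cycles of Section IV, and we do not use it.

The following definition isolates the structure of (4).

*Definition 2.1:* Fix integers $N\ge0$ and $r\ge2$, and call $J(y)=(y,S(y),\nabla S(y),\dots,\nabla^rS(y))$ the *jet* of $S$ at $y$. A *one-step procedure* computes

$$y_0=x_k,\qquad y_i=\pi_i\big(J(y_0),\dots,J(y_{i-1})\big)\ \ (1\le i\le N+1),\qquad x_{k+1}=y_{N+1},$$

where the maps $\pi_i$ may depend on $\delta$, but not on $S$ or $k$. It is *continuous* if each $\pi_i$ is continuous on the set of arguments produced by the objectives under consideration. It is *randomized* if the $\pi_i$ also depend on a seed, drawn independently from a fixed law at each iteration.

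The question is whether a one-step procedure can converge from every initial point, whatever the value of $\delta$. Our procedures are built on the map

$$T_\tau(x)=x-\tau\Big(I+\frac\tau2[\nabla^2S(x)]_+\Big)^{-1}\nabla S(x),\tag{7}$$

which is (4) when $\tau=\delta$ and $\nabla^2S(x)\succeq0$.

## III. Main result

We begin with the global version of Theorem 2.1.

*Theorem 3.1:* Let $S$ be coercive, and assume that one of the following holds:

(a) $S$ is $\ell$-smooth and $\liminf_{\|x\|\to\infty}\|\nabla S(x)\|>0$;

(b) $\nabla^2S$ is uniformly continuous.

Let $U_0,U_1,\dots$ be independent and uniform on $]0,1]$, and consider

$$x_{k+1}=T_{\tau_k}(x_k),\qquad \tau_k=\min\Big\{\delta,\ \frac{U_k}{(1+|S(x_k)|)\,\|\nabla S(x_k)\|}\Big\},\tag{8}$$

with $\tau_k=\delta$ at stationary points. Then, for all $\delta>0$ and all $x_0\in\mathbb R^n$:

(i) The iterates are bounded. For each $\eta>0$, the number of indices with $\|\nabla S(x_k)\|\ge\eta$ has an exponentially decaying tail. Almost surely, $\nabla S(x_k)\to0$ and $S(x_k)$ is eventually nonincreasing.

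(ii) Almost surely, if some $x_\star\in\mathcal X_\star$ is a cluster point, then $x_k\to x_\star$, all but finitely many iterations coincide with (4), and $\|x_{k+1}-x_\star\|\le(q+o(1))\|x_k-x_\star\|$.

*Proof:* Consider one iteration from $x$ with seed $U$. Put $g=\nabla S(x)$, $H=[\nabla^2S(x)]_+$ and $d=T_\tau(x)-x$. Since $H\succeq0$,

$$\|d\|\le\tau\|g\|\le\min\Big\{\delta\|g\|,\ \frac U{1+|S(x)|}\Big\}\le1.\tag{9}$$

Substituting $g=-d/\tau-Hd/2$ in Taylor's formula gives

$$S(x+d)-S(x)=-\frac{\|d\|^2}\tau+\int_0^1(1-t)\,d^\top\big(\nabla^2S(x+td)-H\big)d\,dt.$$

Call the step *good* if $\nabla^2S(x+td)-H\preceq\tau^{-1}I$ for all $t\in[0,1]$. A good step satisfies

$$S(x+d)\le S(x)-\frac{\|d\|^2}{2\tau}.\tag{10}$$

Because $H\succeq\nabla^2S(x)$ and $\tau\le\delta$, the step is good whenever the Hessian varies by at most $1/\delta$ along it. Under (2), it is also good whenever $\tau\ell\le1$.

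*Boundedness.* As $\|x\|\to\infty$, we have $\tau\to0$ in case (a) and $\|d\|\to0$ in case (b), uniformly in $U$. Hence there is $R$ such that every step from a point with $\|x\|>R$ is good. By (9), all other steps end in the ball of radius $R+1$. The iterates therefore stay in the deterministic compact set

$$\mathcal K=\Big\{x:\ S(x)\le\max\big\{S(x_0),\max_{\|y\|\le R+1}S(y)\big\}\Big\}.$$

*Decrease with positive probability.* Let $L>0$ bound $\|\nabla^2S\|$ on $\mathcal K$, and let $W>0$ bound $(1+|S|)\|\nabla S\|$ there. Choose $\rho\in\,]0,1]$ such that $\|\nabla^2S(y)-\nabla^2S(x)\|\le1/\delta$ for $x\in\mathcal K$ and $\|y-x\|\le\rho$. By (9), a step is good if $\|g\|\le\rho/\delta$ or $U\le\rho$.

Call a seed *favorable* if $U\in[\rho/2,\rho]$. The step is then good, and $\tau\ge\tau_-:=\min\{\delta,\rho/(2W)\}$. Since $\|d\|\ge\tau\|g\|/(1+\delta L/2)$, a favorable seed gives

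$$S(x+d)\le S(x)-\gamma\|g\|^2,\qquad\gamma=\frac{2\tau_-}{(2+\delta L)^2}.\tag{11}$$

*Proof of (i).* It suffices to treat $\eta\le\rho/\delta$. Let $k_1<k_2<\cdots$ be the indices with $\|\nabla S(x_k)\|\ge\eta$, and let $Z\le\infty$ be their number. Whether $k$ is such an index is determined by $U_0,\dots,U_{k-1}$. Hence $U_{k_1},U_{k_2},\dots$, completed by fresh seeds if $Z<\infty$, are independent and uniform.

Fix an integer $m$ with $m\gamma\eta^2>\max_{\mathcal K}S-\min_{\mathcal K}S$. At indices other than the $k_i$, the step is good and $S$ does not increase. By (11), the seeds at $m$ successive indices $k_i$ therefore cannot all be favorable. Splitting these seeds into blocks of length $m$ yields

$$\mathbb P(Z\ge jm)\le\big(1-(\rho/2)^m\big)^j,\qquad j\ge1.\tag{12}$$

Applying this to a sequence of values $\eta\to0$ shows that $\nabla S(x_k)\to0$ almost surely. All late steps are then good.

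*Proof of (ii).* The sequence is bounded and, by (9), its increments tend to zero. Its cluster points thus form a connected set of stationary points. As $x_\star$ is an isolated stationary point, $x_k\to x_\star$.

Near $x_\star$, both $S(x)-S(x_\star)$ and $\|\nabla S(x)\|^2$ are comparable to $\|x-x_\star\|^2$. So the gap $S(x_k)-S(x_\star)$ is eventually nonincreasing, and by (11) it contracts by a fixed factor at each favorable seed. Favorable seeds have density $\rho/2$ almost surely, so $\|\nabla S(x_k)\|$ decays geometrically.

By the Borel-Cantelli lemma, $U_k\ge k^{-2}$ for all large $k$. Hence eventually $\tau_k=\delta$ and $\nabla^2S(x_k)\succ0$, and (8) coincides with (4). Linearizing (4) at $x_\star$ gives the factor $q$. ◁

For convex and PL objectives, the growth assumptions follow from the hypotheses of [1].

*Corollary 3.1:* Let $S$ be $\ell$-smooth with $\mathcal X_\star\ne\emptyset$, and let $S$ be convex or satisfy (3). Then $S$ has a unique minimizer $x_\star$. For all $\delta>0$ and $x_0\in\mathbb R^n$, the iterates (8) converge to $x_\star$ almost surely, with the properties in Theorem 3.1(ii).

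*Proof:* Let $x_\star\in\mathcal X_\star$. It suffices to show that $x_\star$ is the only stationary point, that $S$ is coercive, and that (a) holds.

If $S$ is convex, $x_\star$ is its only stationary point. Put $\beta=\min_{\|y-x_\star\|=1}S(y)-S(x_\star)>0$. For $\|x-x_\star\|\ge1$, convexity gives $S(x)-S(x_\star)\ge\beta\|x-x_\star\|$ and $\|\nabla S(x)\|\ge\beta$.

Under (3), every stationary point is a minimizer, and we use a standard argument. Along $\dot x=-\nabla S(x)$, the gap $\Delta=S-S_\star$ satisfies $\dot\Delta\le-2\mu\Delta$ and $\frac d{dt}\sqrt\Delta\le-\sqrt{\mu/2}\,\|\dot x\|$. The part of the trajectory from $x$ that comes after time $t$ thus has length at most $e^{-\mu t}\sqrt{2\Delta(x)/\mu}$. Consequently, the flow converges locally uniformly to a continuous map from $\mathbb R^n$ onto the set of minimizers. This set is connected and has the isolated point $x_\star$, so it equals $\{x_\star\}$. The length bound gives $\Delta(x)\ge\frac\mu2\|x-x_\star\|^2$, and (3) then gives (a). ◁

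For each value of the seed, (8) is a continuous one-step procedure with $N=0$. We next show that additional evaluations cannot replace the seed. Let $\mathcal F$ be the class of $C^\infty$ functions on $\mathbb R$ with $0<\inf S''\le\sup S''<\infty$.

*Theorem 3.2:* For every continuous deterministic one-step procedure on $\mathcal F$, there are $S\in\mathcal F$ and $x_0\in\mathbb R$ such that the iterates do not converge to the minimizer of $S$.

*Proof:* We construct an objective on which the procedure overshoots from both sides of the minimizer.

*Step 1: interpolation.* Consider finitely many jets at distinct points $y$, with values $f_y$, slopes $g_y$ and positive second derivatives. Call them *admissible* if

$$f_{y'}>f_y+g_y(y'-y)\quad\text{whenever }y\ne y'.$$

Admissible jets are the jets of a member of $\mathcal F$. Indeed, between consecutive points $y<y'$ we need a smooth $h=S''>0$, with prescribed germs at the two ends, such that

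$$\int_y^{y'}h=A:=g_{y'}-g_y,\qquad\int_y^{y'}(y'-t)h(t)\,dt=B:=f_{y'}-f_y-g_y(y'-y).$$

Admissibility gives $0<B<A(y'-y)$. Take a positive function with the prescribed germs and with so small an integral that the remaining amounts $A',B'$ satisfy the same inequalities. Then add a narrow symmetric bump of mass $A'$ centered at $y'-B'/A'$. Beyond the extreme points, extend $h$ so that it is positive and eventually constant.

*Step 2: kinks.* A *kink* is a pair $(F,z)$ in which $F$ agrees with a member of $\mathcal F$ on each of $]-\infty,z]$ and $[z,\infty[$, and $F'(z^-)<0<F'(z^+)$. An example is $(|x|+x^2/2,\,0)$. We need two facts.

(K1) Finitely many jets of $F$, with one of the two one-sided jets at $z$, are admissible. This follows from strict convexity.

(K2) Suppose that, among some admissible jets, the one at $z$ has negative slope and strictly the smallest value. Then they are the jets of a kink at $z$, with the left jet at $z$. To see this, apply Step 1 on each side of $z$, replacing the slope at $z$ by a small positive number on the right side.

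The *left run* of a kink is one iteration of the procedure on $F$, started at $z$, in which every evaluation at $z$ returns the left jet. The *right run* is defined likewise. By (K1), every initial segment of such a run also occurs for a member of $\mathcal F$, so both runs are well defined.

*Step 3: consequences of convergence.* Suppose the theorem is false. For $S\in\mathcal F$ with minimizer $x_\star$, the iteration map $\Phi$ is continuous and all its orbits tend to $x_\star$. Hence $x_\star$ is a fixed point of $\Phi$ and the only fixed point of $\Phi^2$. It follows that

$$\Phi(x)<x\ \text{ and }\ \Phi^2(x)<x\quad\text{for }x>x_\star.\tag{13}$$

Otherwise one of these maps would exceed the identity on all of $]x_\star,\infty[$, and its orbits there would move away from $x_\star$. The reverse inequalities hold for $x<x_\star$. By (K1), every left run thus ends to the right of $z$, and every right run ends to the left of $z$.

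*Step 4: a left run that is stable under perturbation.* To a left run $y_0,\dots,y_{N+1}$ attach the word in $\{0,1\}^N$ whose $i$th letter is $1$ exactly when $y_i\ne z$. Choose a kink $(F,z)$ with lexicographically largest word. Let $y'_0,\dots,y'_{N+1}$ be the run on $F$ started at $z'<z$.

We claim that, for $i\le N$, the jet at $y_i'$ tends to the $i$th jet of the left run as $z'\uparrow z$. We also claim that, for $z'$ close to $z$, we have $y_i'=z'$ exactly when $y_i=z$.

Both claims hold for $i=0$. If they hold for all indices below $i$, continuity of $\pi_i$ gives $y'_i\to y_i$. When $y_i\neq z$, they follow because $F$ is smooth near $y_i$.

Now let $y_i=z$. For $z'$ close to $z$, all earlier points other than $z'$ have values larger than $F(z')$. By (K2), the earlier jets belong to a kink at $z'$. If $y_i'\ne z'$, the word of that kink would agree with the chosen word in its first $i-1$ letters and exceed it in the $i$th, which is impossible. So $y_i'=z'$, and the jet there tends to the left jet at $z$. This proves the claims, and consequently $y'_{N+1}\to y_{N+1}>z$.

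*Step 5: contradiction.* Let $b<z$ be the output of the right run. Choose $z'$ so close to $z$ that the claims hold and $b<z'<z<y'_{N+1}$. By (K1), a single $S\in\mathcal F$ has all the jets met in the right run and in the run from $z'$. For this objective,

$$\Phi(z)<z'<x_\star<z<\Phi(z').$$

Since $\Phi(x_\star)=x_\star$, some $x\in\,]x_\star,z[$ satisfies $\Phi(x)=z'$. Then $\Phi^2(x)>z>x$, which contradicts (13). ◁

Continuity serves to exclude maps that hide a memory in the digits of $x_k$.

The bound (12) allows a very long transient. An explicit rate is available if $S$ is also evaluated at the trial point, as the stopping test of [1] already requires. Given probabilities $p_0,p_1,\dots$, draw $i$ with probability $p_i$ and set

$$y=T_{2^{-i}\delta}(x_k),\qquad x_{k+1}=\begin{cases}y&\text{if }S(y)\le S(x_k),\\ x_k&\text{otherwise.}\end{cases}\tag{14}$$

We look for a valid substitute for (6), of the form

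$$\mathbb E[S(x_{k+1})\mid x_k]\le S(x_k)-c(\ell)\|\nabla S(x_k)\|^2\quad\text{for all }x_k\text{ and all }\ell\text{-smooth }S.\tag{15}$$

*Theorem 3.3:* Let $\delta>0$.

(i) For every $\ell>0$, procedure (14) satisfies (15) with $c(\ell)=\frac49p_j2^{-j}\delta$, where $j\ge0$ is the least integer with $2^j\ge\delta\ell$. If (3) also holds, then for every $x_0$,

$$\mathbb E[S(x_k)]-S_\star\le(1-2\mu c(\ell))^k\,(S(x_0)-S_\star).$$

(ii) Let $\bar c$ be positive, bounded and nonincreasing on $]0,\infty[$. If $\int_0^\infty\bar c<\infty$, then (14) with suitable $p_i$ satisfies (15) for all $\ell\ge1/\delta$, with $c=\bar c/(9\int_0^\infty\bar c)$. If the integral diverges, no randomized one-step procedure satisfies (15) for all large $\ell$ with $c$ a positive multiple of $\bar c$, even for $C^\infty$ objectives of one variable.

*Proof:* (i) The objective never increases. With probability $p_j$ the step size is $\tau=2^{-j}\delta\le1/\ell$. The eigenvalues $s$ of $\tau(I+\frac\tau2[\nabla^2S(x_k)]_+)^{-1}$ then lie in $[2\tau/3,\tau]$, where

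$$s-\frac\ell2s^2\ge s-\frac{s^2}{2\tau}\ge\frac49\tau.$$

By (2), $S(y)\le S(x_k)-\frac49\tau\|\nabla S(x_k)\|^2$. This gives (15), and (3) gives the rate.

(ii) Suppose the integral is finite. Monotonicity gives $\sum_{i\ge0}2^i\bar c(2^{i-1}/\delta)\le4\delta\int_0^\infty\bar c$. Take $p_i$ proportional to the terms of this series. For $\ell\ge1/\delta$ we have $\ell>2^{j-1}/\delta$, so (i) gives the assertion.

For the converse, fix a smooth $\sigma:\mathbb R\to[-1,1]$ equal to $-1$ on $]-\infty,-1]$ and to $1$ on $[-1/2,\infty[$. Put

$$S_j(x)=\frac{x^2}2+x\,\sigma(2^jx),\qquad j\ge0.$$

Then $S_j(0)=0$, $S_j'(0)=1$, and $S_j''\le A2^j$ for a constant $A$. Moreover, $-S_j(y)\le|y|$ for all $y$, and $S_j(y)\ge0$ when $|y|\ge2^{-j}$. Outside the interval $I_j=\,]-2^{-j},-2^{-j-1}[$, each jet of $S_j$ is a jet of one of the two functions $x^2/2\pm x$.

Start a procedure at $0$ and fix its seed. Runs that receive only these two kinds of answers form a binary tree, with fewer than $2^N$ points $y_1,\dots,y_N$ in total and at most $2^N$ outputs. Let $x^+_j$ be the output on $S_j$, and let $D_j=2^j\max\{0,-S_j(x_j^+)\}\le1$.

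The intervals $I_j$ are disjoint, so fewer than $2^N$ of them contain an evaluation point of the tree. For every other $j$, the point $x_j^+$ is an output $y$ of the tree. Each such $y$ contributes at most $\sum_{j:\,2^j|y|<1}2^j|y|\le2$ to $\sum_jD_j$. Hence $\sum_jD_j\le3\cdot2^N$.

Averaging over the seed, (15) implies that $\sum_j2^jc(A2^j)$ converges. By monotonicity, $\bar c$ is integrable. ◁

With $p_i=1/((i+1)(i+2))$ and $\delta\ell\ge2$, the coefficient $c(\ell)$ has order $1/(\ell\log^2(\delta\ell))$. The coefficient in (6), like the one proved for implicit discrete gradient methods in [2], has order $1/(\delta\ell^2)$. Part (ii) shows that the squared logarithm cannot be replaced by a single logarithm. This optimality concerns the one-iteration inequality (15) only.

We finally return to the unmodified iteration and quantify Theorem 2.1, without assuming (2).

*Theorem 3.4:* Let $\delta,\mu,M>0$ and $\nu=\min\{\mu,2/\delta\}$. Assume that $\nabla S(x_\star)=0$, that $\nabla^2S(x_\star)\succeq\mu I$, and that $\nabla^2S$ is $M$-Lipschitz on the closed ball of radius $\nu/(6M)$ around $x_\star$. If

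$$\|x_0-x_\star\|\le\frac{\nu}{90M},\tag{16}$$

then (4) is well defined and

$$\|x_k-x_\star\|\le12\cdot2^{-\lfloor k/K_0\rfloor}\|x_0-x_\star\|,\qquad K_0=\Big\lceil\frac{256}{1-q^2}\Big\rceil.\tag{17}$$

Conversely, for all $\delta,\mu,M>0$, there is an objective satisfying these assumptions for which (4) does not converge to $x_\star$ from some point at distance $2\nu/M$.

*Proof:* Take $x_\star=0$, and put $a=2/\delta$, $R=\nu/(6M)$ and $\Lambda=\nabla^2S(0)$. In the ball of radius $R$ the Hessian is positive definite, so (4) is defined there. Let $E(x)=\nabla^2S(x)-\Lambda$ and $e(x)=\nabla S(x)-\Lambda x$. Then (4) reads

$$x_{k+1}=Cx_k+Bn_k,\qquad n_k=G(x_k,x_{k+1}),\tag{18}$$

where

$$B=(aI+\Lambda)^{-1},\qquad C=(aI-\Lambda)B,\qquad G(x,y)=E(x)(x-y)-2e(x).$$

In the ball, $\|E(x)\|\le M\|x\|$, and both $\|e(x)\|$ and $\|E(x)x-e(x)\|$ are at most $M\|x\|^2/2$. Hence

$$\|G(x,y)\|\le\tfrac\nu6(\|x\|+\|y\|),\tag{19}$$

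$$\|G(x,y)-G(x',y')\|\le\tfrac\nu6\big(5\|x-x'\|+\|y-y'\|\big).\tag{20}$$

Here (19) requires only $\|x\|\le R$, while (20) requires all four points to lie in the ball.

*A linear estimate.* Write $|u|_2=(\sum_k\|u_k\|^2)^{1/2}$ for a finite sequence. On an eigenvector of $\Lambda$ with eigenvalue $\lambda$, the matrices $B$ and $C$ act as scalars $b_\lambda$ and $c_\lambda$, with

$$1-|c_\lambda|=2\min\{a,\lambda\}\,b_\lambda\ge2\nu b_\lambda.$$

In particular $\|B\|\le1/(2\nu)$. Also $\|C\|=q$. If a sequence starts from zero and obeys $u_{k+1}=Cu_k+Bf_k+(C^2-I)h_k$, then Young's convolution inequality in each eigendirection gives

$$|u|_2\le\frac1{2\nu}|f|_2+2|h|_2.\tag{21}$$

*Mean square bounds.* Suppose that $x_0,\dots,x_K$ lie in the ball, with $K\ge1$. Let $X=(\sum_{k\le K}\|x_k\|^2)^{1/2}$ and $X_0=(\sum_{k\le K}q^{2k})^{1/2}\|x_0\|$. By (19), the sequence $(n_k)_{k<K}$ satisfies $|n|_2\le\nu X/3$. Applying (21) to $x_k-C^kx_0$ gives $X\le X_0+X/6$, so $X\le\frac65X_0$.

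Next put $v_k=(k-2)(x_k-x_{k-2})$ for $2\le k\le K$, so that $v_2=0$. From (18),

$$x_{k+1}-x_{k-1}=C(x_k-x_{k-2})+B(n_k-n_{k-2})=(C^2-I)x_{k-1}+B(Cn_{k-1}+n_k).$$

Adding $k-2$ times the first expression to the second, we get

$$v_{k+1}=Cv_k+B\big[(k-2)(n_k-n_{k-2})+Cn_{k-1}+n_k\big]+(C^2-I)x_{k-1}.$$

By (20), $(k-2)\|n_k-n_{k-2}\|\le\frac\nu6(5\|v_k\|+\|v_{k+1}\|)$. Thus (21) yields $|v|_2\le\frac12|v|_2+\frac13X+2X$, that is, $|v|_2\le\frac{14}3X$.

*Pointwise bound.* Sum the identity $kx_k-(k-2)x_{k-2}=2x_k+v_k$ over $k=K,K-2,\dots$ with $k\ge2$. If $K$ is odd, the term $x_1$ remains. The Cauchy-Schwarz inequality gives $K\|x_K\|\le\sqrt K(2X+|v|_2)\le8\sqrt K\,X_0$. Therefore

$$\|x_K\|\le\min\Big\{12,\ \frac8{\sqrt{K(1-q^2)}}\Big\}\|x_0\|.\tag{22}$$

*Induction.* By (18) and (19), $\|x_k\|\le R$ implies $\|x_{k+1}\|\le\frac{13}{11}\|x_k\|$. So if $\|x_k\|\le12\|x_0\|$ for all $k<K$, then $\|x_K\|\le15\|x_0\|\le R$ by (16), and (22) applies. Thus (22) holds for every $K\ge1$. It gives $\|x_{K_0}\|\le\|x_0\|/2$, and restarting the argument every $K_0$ iterations proves (17).

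*Sharpness.* Put $z=2\nu/M$. If $\mu<a$, take $S(x)=\mu x^2/2-M|x|^3/6$. Then $S'(z)=0$ and $a+S''(z)=a-\mu>0$, so $z$ is a fixed point of (4).

If $\mu\ge a$, take the even function with $S''(x)=\mu+M\max\{0,z-|x|\}$. Then $S'(z)=(\mu+a)z$ and $S''(z)=\mu$, so (4) exchanges $z$ and $-z$. ◁

The usual contraction argument [20], applied to (18), gives a radius of order $(1-q)(a+\mu)/M$. When $\delta\mu\ge2$ and the extreme eigenvalues of $\Lambda$ are $\mu$ and $\ell$, the radius (16) is larger by a factor of order $\ell/\mu$.

The rate also improves on [1]. For a spectrum in $[\mu,\ell]$,

$$1-q^2\ge\min_{\lambda\in\{\mu,\ell\}}\frac{8\delta\lambda}{(2+\delta\lambda)^2}\ge1-\Omega.$$

With the classical Peaceman-Rachford choice $\delta=2/\sqrt{\mu\ell}$, estimate (17) halves the error bound every $O(\sqrt{\ell/\mu})$ iterations. The factor $\Omega$ requires order $\ell/\mu$ iterations at best.

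## IV. Examples

Algorithm 1 implements (8). Both examples below are treated analytically.

> **Algorithm 1**
>
> choose $x_0$, $\delta>0$ and a tolerance $\varepsilon>0$; set $k\leftarrow0$;
>
> **while** $\|\nabla S(x_k)\|>\varepsilon$ **do**
>
> - draw $U$ uniformly in $]0,1]$;
> - $\tau\leftarrow\min\{\delta,\ U/((1+|S(x_k)|)\|\nabla S(x_k)\|)\}$;
> - $x_{k+1}\leftarrow T_\tau(x_k)$ and $k\leftarrow k+1$;
>
> **end**

### A. Training Example 1

The first objective tested in [1] is the even function

$$S(x)=\log(e^x+1)-\frac x2+\frac{x^2}2,\qquad 1\le S''\le\frac54.$$

Iteration (4) exchanges $z$ and $-z$ exactly when $2z=\delta(S'(z)-zS''(z))$, that is, when

$$\delta=\frac{4z(1+\cosh z)}{\sinh z-z}.\tag{23}$$

Thus every nonzero initial point lies on a cycle for some step size. For $z=1$ this happens at $\delta\approx58.1$. For the initial point $-0.5$ used in [1], it happens at $\delta\approx201.7$, beyond the range simulated there. No neighborhood of the minimizer works for all $\delta$.

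By Corollary 3.1, the iterates (8) converge to $0$ almost surely in all these cases.

### B. Training Example 2

Consider the penalized loss

$$S(x)=\sum_{i=1}^m\psi_i(a_i^\top x)+\frac\mu2\|x\|^2+\frac\beta2\|Dx-b\|^2,\qquad\mu>0,\ \beta\ge0,$$

where the $\psi_i$ have bounded derivatives of orders one to three. This objective is coercive, and its Hessian is Lipschitz with constant $M=\sum_i\|a_i\|^3\sup|\psi_i'''|$. Theorem 3.1 therefore applies, even when the $\psi_i$ are not convex.

For convex losses, such as the logistic loss, $\nabla^2S\succeq\mu I$. Theorem 3.4 then gives a radius of convergence for (4) that is independent of the penalty weight $\beta$, although $\ell\to\infty$ with $\beta$ when $D\ne0$.

## V. Conclusions

On $\ell$-smooth convex or PL objectives with a nondegenerate minimum, one random number per iteration turns the local theorem of [1] into a global, almost sure one for every step size. In one variable, no continuous deterministic one-step procedure can do the same. For the original iteration and a Lipschitz Hessian, the worst-case radius of convergence has order $\min\{\mu,1/\delta\}/M$. The best constant in this radius, and the best multi-iteration rate of continuous randomized one-step procedures, remain to be determined.
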